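\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\om}{\omega}
\newcommand{\vphi}{\varphi_k}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LP}{{L^2(P)}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Exact Lipschitz constants for integral kernels\\ and their random features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sensitivity of a kernel predictor to its input is governed by the Lipschitz constant of the feature map. Reverdi, Zhang, Gamboa and Gratton computed this constant for integral kernels whose features are differentiable and have a square-integrable Lipschitz constant. They asked whether it is the limit of the Lipschitz constants of finite random feature maps. We remove both hypotheses: for every integral kernel on an open convex set, we give a necessary and sufficient condition for Lipschitz continuity and the exact constant. We then show that their integrability hypothesis holds exactly when the finite-width constants have a finite almost sure limit, and we determine this limit. For two-layer networks with absolutely continuous weights on a bounded domain, the limit is given by the same formula as for the kernel, with the derivative of the activation replaced by its local Lipschitz constant. This characterizes the activations for which the question has a positive answer, and shows that the ratio of the two constants can be arbitrarily large. For the usual activations we obtain convergence at the rate $\sqrt{d/N}$. For random Fourier features we compute the limit for every spectral measure and every open convex domain.
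\end{abstract}

\section{Introduction}

A Lipschitz bound on a predictor certifies how far its output can move when its input is perturbed. In the reproducing kernel Hilbert space $\mathcal H_k$ of a kernel $k$ on $\X$, the best bound that holds on the whole unit ball is the Lipschitz constant of the feature map $\vphi:x\mapsto k(x,\cdot)$. Many kernels are given as averages,
\[
k(x,y)=\int_\Omega\phi(\om,x)\phi(\om,y)\,dP(\om),
\]
and are implemented through the random feature map \cite{RR}
\[
\theta_N(x)=N^{-1/2}\bigl(\phi(\om_1,x),\dots,\phi(\om_N,x)\bigr),\qquad \om_1,\om_2,\dots\text{ i.i.d.\ with law }P.
\]
Two constants therefore matter: $\Lip(\vphi)$ for the model that is analyzed, and $\Lip(\theta_N)$ for the model that is used.

Fiedler \cite{Fiedler} bounded $\Lip(\vphi)$ for uniformly Lipschitz features. Reverdi, Zhang, Gamboa and Gratton \cite[Theorem 2.5]{RZGG} found its exact value when $\phi(\om,\cdot)$ is almost surely differentiable at each point and $\om\mapsto\Lip(\phi(\om,\cdot))$ is square integrable. They left open whether $\Lip(\theta_N)\to\Lip(\vphi)$, and supported a positive answer by simulations. They also mention preliminary results from Reverdi's thesis, which we have not been able to consult.

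Some positive cases can be read off earlier work. For Fourier features on compact sets, they follow from the uniform approximation of kernel derivatives under tail conditions \cite{SS,CGS}. For Gaussian ReLU layers without bias, see \cite{HV,DRZ,XZ}. Networks with a random output layer are a different problem \cite{GSTV,DFGSV}. In stochastic optimization, Shapiro and Xu \cite{SX} and Tian and Royset \cite{TR2} give sufficient conditions for uniform laws of large numbers for subdifferentials and in the Lipschitz seminorm. Tian and Royset \cite{TR1} also show that such laws can fail. Their random function has countably many independent slopes in $\{0,1\}$, and if it is used as a feature then $\Lip(\theta_N)\not\to\Lip(\vphi)$. To our knowledge, the limit of $\Lip(\theta_N)$ has not been identified in the absence of a uniform law.

Section~\ref{sec:kernel} extends the formula of \cite{RZGG} to all integral kernels on open convex sets, and replaces its hypotheses by a necessary and sufficient condition (Theorem~\ref{thm:kernel}). Section~\ref{sec:finite} gives the corresponding formula for $\lim_N\Lip(\theta_N)$, first for arbitrary continuous features (Theorem~\ref{thm:limit}) and then in closed form (Theorem~\ref{thm:clarke}). The kernel depends on the ordinary derivative of the features, whereas the limit depends on their Clarke derivative. Section~\ref{sec:nn} treats neural networks. It shows that the question of \cite{RZGG} has a negative answer under the hypotheses of that paper, and determines the activations for which the answer is positive. Section~\ref{sec:rff} answers the question for all random Fourier features, and Section~\ref{sec:con} lists what remains open. Proofs are in Appendix~\ref{app:proofs}.

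\medskip\noindent\textbf{Notations}: $(\Omega,\mathcal A,P)$ is a probability space, and $P_Nf=\frac1N\sum_{i\le N}f(\om_i)$. Lipschitz constants and $\LP$ norms may be infinite. We write $B(x,r)$ for an open ball and $\lambda$ for Lebesgue measure. The spaces $\R^d$ and $\R^N$ are Euclidean, and all domains are nonempty.

\section{Integral kernels without differentiability}\label{sec:kernel}

\subsection{Preliminaries}

Throughout, $\phi:\Omega\times\X\to\R$ is such that $\phi(\cdot,x)$ is measurable and square integrable for every $x$. Expanding the squares gives
\begin{equation}\label{eq:iso}
\|\vphi(x)-\vphi(y)\|_{\mathcal H_k}=\|\phi(\cdot,x)-\phi(\cdot,y)\|_\LP .
\end{equation}
The result that we extend is the following.

\begin{theorem}[{\cite[Theorem 2.5]{RZGG}}]\label{thm:source}
Let $\X$ be an open convex subset of a Banach space. Suppose that (i) $\Lip(\phi(\om,\cdot))$ is dominated by a function in $\LP$, (ii) at each $x\in\X$, $\phi(\om,\cdot)$ is Fr\'echet differentiable for almost all $\om$, and (iii) the derivatives are measurable in $\om$. Then $\vphi$ is Fr\'echet differentiable and $\Lip(\vphi)=\sup_{x\in\X,\|z\|\le1}\|D_x\phi(\cdot,x)[z]\|_\LP$.
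\end{theorem}

\subsection{Lipschitz constant of the feature map of an arbitrary integral kernel}

Let $\X$ be an open convex subset of a normed space. The lower slope
\[
\phi^-(\om,x;z)=\liminf_{n\to\infty}\,n\,|\phi(\om,x+z/n)-\phi(\om,x)|\in[0,\infty]
\]
always exists and is measurable in $\om$. Put
\[
M^-(\phi)=\sup_{x\in\X,\ \|z\|\le1}\|\phi^-(\cdot,x;z)\|_\LP .
\]
By a \emph{segment} we mean a triple $(x,z,\tau)$ with $\|z\|=1$, $\tau>0$ and $x,x+\tau z\in\X$.

\begin{definition}[Luzin condition]
The feature $\phi$ satisfies (L) if, for every segment, the process $(\phi(\cdot,x+tz))_{t\in[0,\tau]}$ has a modification whose paths are continuous and map Lebesgue null sets to null sets.
\end{definition}

This condition involves no integrability. It holds whenever the features are absolutely continuous on segments, and in particular when they are locally Lipschitz.

\begin{theorem}\label{thm:kernel}
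For every integral kernel on $\X$,
\[
\Lip(\vphi)=\begin{cases}M^-(\phi)&\text{if $\phi$ satisfies \textup{(L)},}\\ +\infty&\text{otherwise.}\end{cases}
\]
In particular, $\vphi$ is Lipschitz if and only if \textup{(L)} holds and $M^-(\phi)<\infty$.
\end{theorem}

The proof, in Appendix~\ref{pf:kernel}, integrates along segments and so needs no dominating function. It combines a theorem of Bary and Saks with the classical passage from mean-square to pathwise absolute continuity (see, e.g., \cite{Cambanis}).

Hypothesis (i) implies (L), and (ii) gives $\phi^-=|D_x\phi[z]|$ almost surely. Theorem~\ref{thm:kernel} thus contains the formula of Theorem~\ref{thm:source}. It also contains the criterion for $\Lip(\vphi)=\infty$ in \cite[Theorem 2.6]{RZGG}. Differentiability of $\vphi$ cannot be expected in this generality, as $\phi(\om,x)=|x|$ shows. Example~\ref{ex:frac} below has a finite constant although (i) fails. The next example shows that (i) cannot simply be deleted.

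\begin{exmp}[Cantor features]
Let $\X=(0,1)$, let $b$ be uniform on $(0,1)$, and let $\phi(b,x)=c(x-b)$, where $c$ is the Cantor function extended by constants. The features are continuous and satisfy (ii) and (iii), with $M^-(\phi)=0$. Since $\vphi$ is not constant, Theorem~\ref{thm:kernel} forces $\Lip(\vphi)=\infty$.
\end{exmp}

\section{Finite random features}\label{sec:finite}

In this section every $\phi(\om,\cdot)$ is continuous, and $F(\om)=\Lip(\phi(\om,\cdot))$.

\subsection{Existence and value of the limit}

Let $(\X,d_\X)$ be a separable metric space with at least two points. For $x\ne y$ set
\[
q_{x,y}(\om)=|\phi(\om,x)-\phi(\om,y)|/d_\X(x,y).
\]
By \eqref{eq:iso}, $\Lip(\vphi)=\sup_{x\neq y}\|q_{x,y}\|_\LP$. The limit of $\Lip(\theta_N)$ is the supremum of the same norm over a larger family.

\begin{definition}[Sample slope]
A measurable $h:\Omega\to[0,\infty)$ is a \emph{sample slope} if, for every $n$ and $P^{\otimes n}$-almost every $(\om_1,\dots,\om_n)$, the vector $(h(\om_i))_{i\le n}$ lies in the closure of $\{(q_{x,y}(\om_i))_{i\le n}:x\ne y\}$.
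\end{definition}

\begin{theorem}\label{thm:limit}
The following statements hold almost surely.
\begin{enumerate}[(a)]
\item $\liminf_N\Lip(\theta_N)\ge\Lip(\vphi)$.
\item If $F\notin\LP$, then $\limsup_N\Lip(\theta_N)=\infty$.
\item If $F\in\LP$, then $\Lip(\theta_N)$ converges to the finite deterministic number
\[
\Lambda(\phi)=\max\{\|h\|_\LP:\ h\text{ is a sample slope}\}.
\]
\end{enumerate}
Hence $\Lip(\theta_N)\to\Lip(\vphi)$ almost surely if and only if either $\Lip(\vphi)=\infty$, or $F\in\LP$ and no sample slope has norm greater than $\Lip(\vphi)$.
\end{theorem}

So hypothesis (i), which the kernel does not need, is exactly the condition for a finite almost sure limit. In Appendix~\ref{pf:limit} we build an optimal $h$ from a weak limit of empirical near-maximizers. The idea that a uniform law of large numbers fails because of patterns matched on typical finite samples is due to Talagrand \cite{T87,T96}. Part (c) is a one-sided form of this idea that gives the value of the limit.

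\subsection{Closed form through the Clarke derivative}

Now let $\X\subset\R^d$ be bounded, open and convex. For $x\in\overline\X$ define
\[
\phi^\circ(\om,x;z)=\limsup_{\substack{y\to x,\ t\downarrow0\\ y,\,y+tz\in\X}}\frac{|\phi(\om,y+tz)-\phi(\om,y)|}{t},
\qquad
M^\circ(\phi)=\sup_{x\in\overline\X,\ \|z\|\le1}\|\phi^\circ(\cdot,x;z)\|_\LP .
\]
If $x\in\X$ and $F(\om)<\infty$, then $\phi^\circ(\om,x;z)$ is the maximum of $|v^\top z|$ over the Clarke subgradients $v$ of $\phi(\om,\cdot)$ at $x$ \cite{Clarke}.

\begin{definition}[Randomly shifted features]
The feature $\phi$ is \emph{randomly shifted} if $\phi(\om,\cdot)$ has the same law as a random continuous function on $\X$ of the form $x\mapsto\psi(a,x+c)$. Here $a$ takes values in any measurable space and has law $P_a$, the function $\psi$ is jointly measurable, and the law of $(a,c)$ is absolutely continuous with respect to $P_a\otimes\lambda$.
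\end{definition}

This covers features $\psi(x-c)$ whose center has a density. It covers all stationary continuous processes on $\R^d$, since an independent Gaussian shift preserves their law. As we shall see, it also covers neurons with absolutely continuous weights.

\begin{theorem}\label{thm:clarke}
If $F\in\LP$, then $\Lip(\vphi)=M^-(\phi)\le\Lambda(\phi)\le M^\circ(\phi)$. Moreover:
\begin{enumerate}[(a)]
\item If, for all $x\in\overline\X$ and all $z$, the upper limit defining $\phi^\circ(\om,x;z)$ is almost surely a limit, then $\Lambda(\phi)=\Lip(\vphi)$.
\item If $\phi$ is randomly shifted, then almost surely
\[
\lim_{N\to\infty}\Lip(\theta_N)=M^\circ(\phi)=\sup_{x\in\X,\ \|z\|\le1}\|\phi^\circ(\cdot,x;z)\|_\LP .
\]
\end{enumerate}
\end{theorem}

The upper bound and part (a) use the standard compactness argument for semicontinuous integrands, as in \cite{SX}. The main point is the lower bound in (b). Each of the $N$ features nearly attains its Clarke slope on some set accumulating at $x$, and these sets could be disjoint. Lemma~\ref{lem:shift} shows that, after almost every shift, they have a common part of positive measure.

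\section{Application to random neural networks}\label{sec:nn}

Let $\X\subset\R^d$ be open and convex, and let $\phi((w,b),x)=\sigma(w^\top x+b)$ with $\sigma$ Borel. For a Borel function $g$ put
\[
W(g)=\sup_{x\in\X,\ \|z\|\le1}\Bigl(\E\bigl[(w^\top z)^2g(w^\top x+b)^2\bigr]\Bigr)^{1/2}.
\]
We set $\sigma'=0$ where the derivative does not exist. The local Lipschitz constant of $\sigma$ is
\[
\sigma^\circ(t)=\lim_{r\downarrow0}\Lip\bigl(\sigma|_{(t-r,t+r)}\bigr)\ge|\sigma'(t)|.
\]

\begin{theorem}\label{thm:nn}
Let $P$ be absolutely continuous on $\R^{d+1}$.
\begin{enumerate}[(a)]
\item If $\sigma$ is locally absolutely continuous, then $\Lip(\vphi)=W(\sigma')$. If $P$ has full support and $\sigma$ is not almost everywhere equal to such a function, then $\Lip(\vphi)=\infty$.
\item If $\sigma$ is Lipschitz and $\E(\|w\|^2+b^2)<\infty$, then on every bounded $\X$,
\[
\Lip(\theta_N)\longrightarrow W(\sigma^\circ)\quad\text{almost surely.}
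\]
\item In the setting of (b), suppose that the density of $P$ is almost everywhere positive. Then $\Lip(\theta_N)\to\Lip(\vphi)$ on every bounded $\X$, almost surely or in probability, if and only if $\sigma^\circ=|\sigma'|$ almost everywhere.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:nn}. The condition in (c) holds when $\sigma$ is piecewise $C^1$. When it fails, the kernel can underestimate the finite-width constant by any factor.

\begin{exmp}[Unbounded gap]\label{ex:gap}
Let $U\subset\R$ be open and dense with $\lambda(U)\le\varepsilon^2$, let $\sigma(t)=\lambda(U\cap(-\infty,t])$, and let $(w,b)$ be standard Gaussian. All hypotheses of Theorem~\ref{thm:source} hold. Here $\sigma'=\one_U$ almost everywhere and $\sigma^\circ\equiv1$. The density of $b$ is at most $1$, so on every bounded $\X$,
\[
\Lip(\vphi)\le\varepsilon\qquad\text{and}\qquad\Lip(\theta_N)\to1\quad\text{almost surely.}
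\]
\end{exmp}

For Gaussian weights, both constants reduce to two-dimensional integrals. We use the orthogonal decomposition from \cite[Theorem 3.3]{RZGG}.

\begin{proposition}\label{prop:gauss}
Let $w\sim\mathcal N(0,\gamma^2I_d)$, $\zeta\sim\mathcal N(0,\gamma^2)$ and $b$ be independent. Put $R(r)=\E[\zeta^2g(r\zeta+b)^2]$ and $T(r)=\gamma^2\E[g(r\zeta+b)^2]$. Then $rT(r)=\int_0^rR$, and for $d\ge2$,
\[
W(g)^2=\sup_{x\in\X}\max\{R(\|x\|),T(\|x\|)\}.
\]
If $d=1$ or $0\in\overline\X$, then $W(g)^2=\sup_{x\in\X}R(\|x\|)$.
\end{proposition}

The formula in \cite[Theorem 3.3]{RZGG} keeps only $R$, and needs this correction when $d\ge2$ and $\rho=\operatorname{dist}(0,\X)>0$. Indeed, for standard Gaussian $(w,b)$ and $g(t)=\sigma'(t)=e^{-t^2/4}$, we get $T(r)=(2+r^2)^{-1/2}$ and $R(r)=2(2+r^2)^{-3/2}$. Thus $\Lip(\vphi)^2=T(\rho)>R(\rho)=\sup_{x\in\X}R(\|x\|)$.

\begin{exmp}[Fractional ReLU]\label{ex:frac}
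Let $\sigma(t)=\max(t,0)^\alpha$ with $0<\alpha<1$, let $(w,b)$ be standard Gaussian, and let $0\in\X$. For $g=\sigma'$ we have $T(r)=T(0)(1+r^2)^{\alpha-1}$, and $R(0)=T(0)=\alpha^2\E[b^{2\alpha-2}\one_{b>0}]$. This is finite exactly when $\alpha>\frac12$, and then $R=(rT)'\le T\le T(0)$. So $\vphi$ is Lipschitz if and only if $\alpha>\frac12$, with
\[
\Lip(\vphi)^2=\alpha^2\,2^{\alpha-2}\,\Gamma(\alpha-\tfrac12)/\sqrt\pi .
\]
On the other hand, almost surely $\Lip(\theta_N)=\infty$ for all large $N$, because some hyperplane $w_i^\top x+b_i=0$ meets $\X$.
\end{exmp}

For ReLU, leaky ReLU, ELU, GELU, softplus and $\tanh$, the function $\sigma'^2$ has bounded variation on $\R$. In that case neither a density nor a bounded domain is needed, and there is a rate.

\begin{proposition}\label{prop:rate}
Let $\sigma$ be Lipschitz, with $\sigma'^2$ almost everywhere equal to a function $g$ of bounded variation on $\R$, and put $v=|g(-\infty)|+\operatorname{TV}(g)$. For every $P$ with finite second moments and every open convex $\X$, $\Lip(\theta_N)\to\Lip(\vphi)$ almost surely. If also $\E\exp((w^\top z)^2/K^2)\le2$ for all unit $z$, then for $t>0$, with probability at least $1-e^{-t}$,
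\[
\bigl|\Lip(\theta_N)^2-\Lip(\vphi)^2\bigr|\le CvK^2\Bigl(\sqrt{\frac{d+t}{N}}+\frac{d+t}{N}\Bigr),
\]
where $C$ is an absolute constant.
\end{proposition}

Both propositions are proved in Appendix~\ref{pf:props}. The dependence on $d/N$ is optimal in this class. For $\sigma(t)=t$ and standard Gaussian $w$, we have $\Lip(\vphi)=1$, while $\Lip(\theta_N)^2$ is the top eigenvalue of a sample covariance matrix and tends to $(1+\sqrt y)^2$ when $d/N\to y>0$ \cite{Geman}.

\section{Application to shift-invariant kernels}\label{sec:rff}

Let $k(x,y)=\kappa(x-y)=\kappa(0)\,\E\cos(w^\top(x-y))$, where $\kappa(0)>0$ and $w$ has law $p_w$ on $\R^d$. The random Fourier features are $\phi((w,b),x)=\sqrt{2\kappa(0)}\cos(w^\top x+b)$, with $b$ uniform on $[0,2\pi]$ and independent of $w$. By \cite[Theorem 4.1]{RZGG}, $\Lip(\vphi)^2=\kappa(0)\lambda_{\max}(\E ww^\top)$ if $\E\|w\|^2<\infty$. Otherwise $\Lip(\vphi)=\infty$, and then $\Lip(\theta_N)\to\infty$ by Theorem~\ref{thm:limit}(a).

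For an open convex $\X\subset\R^d$, let $V=\{u:\R u\subset\X-\X\}$. This is the subspace of directions in which $\X$ contains arbitrarily long segments. Let $\Pi$ be the orthogonal projection onto $V$, and let $A$ be the set of atoms of the law of $\Pi w$.

\begin{theorem}\label{thm:rff}
If $\E\|w\|^2<\infty$, then almost surely
\[
\Lip(\theta_N)^2\longrightarrow\kappa(0)\,\lambda_{\max}\Bigl(\E\bigl[(1+\one_{\Pi w\notin A})\,ww^\top\bigr]\Bigr).
\]
\end{theorem}

The proof, in Appendix~\ref{pf:rff}, aligns the phases by Kronecker's theorem. The same contrast between discrete and continuous laws is classical for the empirical characteristic function \cite{FM}.

\begin{exmp}[Bounded domain or discrete spectrum]
If $\X$ is bounded or $p_w$ is purely atomic, then $\Pi w\in A$ almost surely. Hence $\Lip(\theta_N)\to\Lip(\vphi)$ in $[0,\infty]$, with no moment assumption.
\end{exmp}

\begin{exmp}[Gaussian and Mat\'ern]
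If $\X$ is unbounded and $p_w$ has a density, then $V\neq\{0\}$ and $A=\emptyset$. Hence $\Lip(\theta_N)\to\sqrt2\,\Lip(\vphi)$. This applies to the Gaussian kernel, and to the Mat\'ern kernels with $\nu>1$, on every unbounded open convex set.
\end{exmp}

\section{Conclusion}\label{sec:con}

On an open convex set, the Lipschitz constant of the feature map of an integral kernel is either infinite or the supremum of the $L^2$ norms of the lower slopes, and a Luzin condition decides between the two formulas. Finite random features have their own limit. It is the largest norm of a sample slope, and for randomly shifted features on bounded domains it is computed from the Clarke derivative. A robustness certificate for the kernel therefore transfers to wide networks with the usual activations, but can fail for rough activations and for Fourier features on unbounded domains.

Two points remain open. When $F\notin\LP$ and $\Lip(\vphi)<\infty$, almost sure convergence fails, but we do not characterize convergence in probability. For a general Lipschitz activation on an unbounded domain, Theorem~\ref{thm:limit} gives the limit, but we have no closed form.

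\appendix

\section{Notation}
\begin{center}\small
\begin{tabular}{ll}
\toprule
Symbol & Description\\\midrule
$\vphi$, $\theta_N$ & Kernel feature map and random feature map\\
$F(\om)$ & Lipschitz constant of $\phi(\om,\cdot)$\\
$\phi^-$, $M^-(\phi)$ & Lower slope and the supremum of its $\LP$ norms\\
$\phi^\circ$, $M^\circ(\phi)$ & Clarke slope and the supremum of its $\LP$ norms\\
$\Lambda(\phi)$ & Almost sure limit of $\Lip(\theta_N)$ when $F\in\LP$\\
$S^e$ & Set of points all of whose neighborhoods meet $S$ in positive measure\\
\bottomrule
\end{tabular}
\end{center}

\section{Background}

We use the following known results.

\begin{enumerate}[(B1)]
\item (Bary and Saks, \cite[Chapter IX, Theorem 7.7]{Saks}.) Let $f$ be continuous on a compact interval and map null sets to null sets. If $|f'|$ is integrable over the set where $f$ has a finite derivative, then $f$ is absolutely continuous. Conversely, absolutely continuous functions map null sets to null sets.

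\item If $u:[0,\tau]\to\LP$ is Lipschitz, there is a jointly measurable $g\in L^2(P\otimes\lambda)$ such that, for each $t$, $u(t)=u(0)+\int_0^tg(\cdot,s)\,ds$ almost surely. This is the Radon--Nikod\'ym property of Hilbert spaces \cite{DU}, together with $L^2([0,\tau];\LP)=L^2(P\otimes\lambda)$.

\item If $U\subset\R^d$ is open and convex and $f:U\to\R^m$ is Lipschitz, then by the theorems of Rademacher and Fubini, for every $z$,
\[
\sup_{t>0,\ y,\,y+tz\in U}\|f(y+tz)-f(y)\|/t=\esssup_{y\in U}\|Df(y)z\|.
\]

\item Let $\mu_N$ be the empirical measures of an i.i.d.\ sample from a law $\mu$ on a Polish space. Almost surely $\mu_N\to\mu$ weakly \cite[Theorem 11.4.1]{Dudley}. For each bounded measurable function $\delta$ of $n$ variables, $\mu_N^{\otimes n}\delta\to\mu^{\otimes n}\delta$ almost surely \cite{Hoeffding}.

\item The strong law of large numbers holds uniformly over a family of functions that has an integrable envelope and depends continuously on a parameter in a compact subset of $\R^m$ \cite[Example 19.8]{vdV}.

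\item Let $\mathcal F$ be a countable VC-subgraph class of index $D$ with envelope $Y$, and let $Z=\sup_{f\in\mathcal F}|P_Nf-\E f|$. If $Y\in L^1(P)$ then $Z\to0$ almost surely, and $\E Z\le C\sqrt{D/N}\,\|Y\|_\LP$ \cite[Theorems 2.4.3, 2.6.7 and 2.14.1]{vdVW}.
\end{enumerate}

\section{Proofs}\label{app:proofs}

\subsection{Integral kernels and their random features}

\subsubsection{Proof of Theorem~\ref{thm:kernel}}\label{pf:kernel}

\textbf{Lower bound.} By Fatou's lemma and \eqref{eq:iso}, for $\|z\|\le1$,
\[
\|\phi^-(\cdot,x;z)\|_\LP\le\liminf_n n\|\vphi(x+z/n)-\vphi(x)\|_{\mathcal H_k}\le\Lip(\vphi).
\]
So $M^-(\phi)\le\Lip(\vphi)$ in all cases.

\textbf{Upper bound under (L).} We may assume $M^-(\phi)<\infty$. Fix a segment, and let $f(\om,t)$ be the modification given by (L). It has continuous paths, so it is jointly measurable. The same holds for
\[
m(\om,t)=\liminf_n n|f(\om,t+1/n)-f(\om,t)|,\qquad 0\le t<\tau.
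\]
For each $t$, only countably many times are involved, so $m(\cdot,t)=\phi^-(\cdot,x+tz;z)$ almost surely. By Tonelli's theorem, $\E\int_0^\tau m^2\,dt\le\tau M^-(\phi)^2$. Thus $m(\om,\cdot)$ is integrable for almost every $\om$. It equals $|\partial_tf(\om,\cdot)|$ wherever this derivative exists, so by (B1) almost every path is absolutely continuous. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:segment}
\|\vphi(x+\tau z)-\vphi(x)\|_{\mathcal H_k}^2\le\tau\int_0^\tau\|\phi^-(\cdot,x+tz;z)\|_\LP^2\,dt\le\tau^2M^-(\phi)^2.
\end{equation}
Since $\X$ is convex, $\Lip(\vphi)\le M^-(\phi)$.

\textbf{Necessity of (L).} Suppose $\Lip(\vphi)<\infty$ and fix a segment. Apply (B2) to $u(t)=\phi(\cdot,x+tz)$, and set $g(\om,\cdot)=0$ on the null set of $\om$ where it is not integrable. Then $\phi(\om,x)+\int_0^tg(\om,s)\,ds$ is a modification with absolutely continuous paths, so (L) holds. \qed

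\subsubsection{Proof of Theorem~\ref{thm:limit}}\label{pf:limit}

Enumerate as $(q_j)_{j\ge1}$ the functions $q_{x,y}$ with $x\neq y$ in a countable dense subset of $\X$, with repetitions if necessary. By continuity of the features,
\[
F=\sup_jq_j,\qquad Z_N:=\Lip(\theta_N)^2=\sup_jP_Nq_j^2 .
\]
If $h$ is a sample slope, then almost surely $Z_N\ge P_Nh^2$ for all $N$. By the strong law, applied to a maximizing sequence of sample slopes,
\begin{equation}\label{eq:liminf}
\liminf_N Z_N\ge\sup\{\E h^2:h\text{ is a sample slope}\}\quad\text{almost surely.}
\end{equation}
Each $q_{x,y}$ is a sample slope, which proves (a).

If $\E F^2=\infty$, then $\sum_NP(F^2>LN)=\infty$ for every $L$. Since $Z_N\ge F(\om_N)^2/N$, the second Borel--Cantelli lemma proves (b).

Assume now $F\in\LP$. Every sample slope is at most $F$ almost surely, so the supremum in \eqref{eq:liminf} is finite. To prove (c), it suffices to construct, for almost every realization, a sample slope $h$ with $\E h^2\ge\limsup_NZ_N$.

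\textbf{Step 1: an event of probability one.} Let $S=[0,\infty)^{\mathbb N}$, a Polish space. Let $\mu$ and $\mu_N$ be the images of $P$ and $P_N$ under $\om\mapsto(q_j(\om))_j$, and write $F(s)=\sup_js_j$. For $\mathbf s=(s^1,\dots,s^n)\in S^n$ and $y\in\R^n$ put
\[
\rho_{n,J}(\mathbf s,y)=1\wedge\min_{j\le J}\max_{i\le n}|s^i_j-y_i|,\qquad
\rho_n=\inf_J\rho_{n,J},\qquad
\delta_{n,J}(\mathbf s)=\sup_y(\rho_{n,J}-\rho_n)(\mathbf s,y).
\]
The function $\rho_{n,J}$ is bounded and continuous. The function $\delta_{n,J}$ is Borel, because the supremum can be restricted to rational $y$. If all $F(s^i)$ are finite, the points $(s^i_j)_{i\le n}$, $j\ge1$, form a bounded subset of $\R^n$. The first $J$ of them are then an $\varepsilon$-net of this set for large $J$, so $\delta_{n,J}(\mathbf s)\to0$. By dominated convergence,
\begin{equation}\label{eq:delta}
\lim_{J\to\infty}\mu^{\otimes n}\delta_{n,J}=0 .
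\end{equation}
By (B4) and the strong law, almost surely, for all integers $n,J\geq1$ and $L\ge0$,
\[
\mu_N\to\mu\text{ weakly},\qquad
\mu_N^{\otimes n}\delta_{n,J}\to\mu^{\otimes n}\delta_{n,J},\qquad
\mu_N(F^2\one_{F>L})\to\mu(F^2\one_{F>L}).
\]
Fix a realization with these properties.

\textbf{Step 2: a limit of near-maximizers.} Choose $j_N$ with $P_Nq_{j_N}^2\ge Z_N-1/N$. Let $\nu_N$ be the image of $\mu_N$ under $s\mapsto(s,s_{j_N})\in S\times[0,\infty)$. Then
\[
\int y^2\one_{y>L}\,d\nu_N(s,y)\le\mu_N(F^2\one_{F>L}).
\]
Hence $(\nu_N)$ is tight and $y^2$ is uniformly integrable along it. Pass to a subsequence along which $Z_N$ tends to its upper limit and $\nu_N\to\nu$ weakly. The first marginal of $\nu$ is $\mu$, and $\int y^2\,d\nu=\limsup_NZ_N$.

The function $\rho_n$ vanishes $\nu_N^{\otimes n}$-almost everywhere, as one sees by taking $j=j_N$. Therefore, along the subsequence,
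\[
\int\rho_n\,d\nu^{\otimes n}\le\int\rho_{n,J}\,d\nu^{\otimes n}=\lim_N\int\rho_{n,J}\,d\nu_N^{\otimes n}\le\lim_N\mu_N^{\otimes n}\delta_{n,J}=\mu^{\otimes n}\delta_{n,J}.
\]
By \eqref{eq:delta}, $\int\rho_n\,d\nu^{\otimes n}=0$ for every $n$.

\textbf{Step 3: the sample slope.} Disintegrate $\nu(ds,dy)=\mu(ds)Q_s(dy)$. By Step 2, for $\mu^{\otimes n}$-almost every $\mathbf s$, the measure $Q_{s^1}\otimes\dots\otimes Q_{s^n}$ is carried by the closed set $\{y:\rho_n(\mathbf s,y)=0\}$. This set then contains its support:
\begin{equation}\label{eq:support}
\prod_{i\le n}\operatorname{supp}Q_{s^i}\subset\overline{\{(s^i_j)_{i\le n}:j\ge1\}} .
\end{equation}
The case $n=1$ shows that $\operatorname{supp}Q_s$ is compact for almost every $s$. Let $h(s)$ be its maximum, and put $h(s)=0$ on the exceptional set. Off that set, $h(s)>t$ is equivalent to $Q_s((t,\infty))>0$, so $h$ is measurable. By \eqref{eq:support}, $\om\mapsto h((q_j(\om))_j)$ is a sample slope. Finally, $\int h^2\,d\mu\ge\int y^2\,d\nu=\limsup_NZ_N$. With \eqref{eq:liminf}, this proves both the convergence and that the supremum is attained. \qed

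\subsubsection{Proof of Theorem~\ref{thm:clarke}}

The key lemma rests on the convolution argument behind Steinhaus' theorem. The link between translates of a measurable function and Riemann measurability, which underlies Theorem~\ref{thm:nn}(c), goes back to Talagrand \cite{T82}; see also \cite{PR}. Recall that $S^e$ is the closed set of points all of whose neighborhoods meet $S$ in positive measure.

\begin{lemma}\label{lem:shift}
Let $S,A_1,\dots,A_N\subset\R^d$ be Borel and let $x\in S^e$. For almost every $(c_1,\dots,c_N)$ such that $x+c_i\in A_i^e$ for all $i$,
\[
x\in\Bigl(S\cap\bigcap_{i\le N}(A_i-c_i)\Bigr)^e .
\]
\end{lemma}

\begin{proof}
By translation we may take $x=0$. First let $N=1$ and $A=A_1$. For an integer $m\ge1$ put
\[
S_m=S\cap B(0,1/m),\qquad Z=\{c\in A^e\cap B(0,m):\lambda(S_m\cap(A-c))=0\}.
\]
It suffices to show that $\lambda(Z)=0$. The convolution $u=\one_{S_m}*\one_Z$ is continuous and nonnegative, and
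\[
\int_Au\,d\lambda=\int_Z\lambda(S_m\cap(A-c))\,dc=0 .
\]
By continuity, $u$ vanishes at every point of $A^e$, and in particular on $Z$. Thus
\[
0=\int_Zu\,d\lambda=\int_{S_m}\lambda(Z\cap(Z+y))\,dy .
\]
The last integrand is continuous and nonnegative, so it vanishes on $S_m^e$. This set contains $0$, where the integrand equals $\lambda(Z)$.

For general $N$, the exceptional set is Borel by Tonelli's theorem. The claim follows by induction and Fubini's theorem, on applying the case $N=1$ to the sets $S\cap\bigcap_{i<N}(A_i-c_i)$ and $A_N$.
\end{proof}

We turn to the theorem. After discarding a null set, every $\phi(\om,\cdot)$ is Lipschitz. Theorems~\ref{thm:kernel} and~\ref{thm:limit} give $\Lip(\vphi)=M^-(\phi)\le\Lambda(\phi)$. By (B3),
\begin{equation}\label{eq:lipN}
\Lip(\theta_N)^2=\sup_{\|z\|\le1}\esssup_{y\in\X}\frac1N\sum_{i\le N}\bigl(\nabla\phi(\om_i,y)^\top z\bigr)^2 .
\end{equation}

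\textbf{Upper bound.} For $x\in\overline\X$ and $\|z\|\le1$ let
\[
H_{x,z,r}(\om)=\esssup_{y\in\X\cap B(x,r)}|\nabla\phi(\om,y)^\top z|+rF(\om).
\]
By (B3), this is measurable and decreases to $\phi^\circ(\om,x;z)$ as $r\downarrow0$. It is at most $(1+r)F$. Given $\varepsilon>0$, dominated convergence yields $r=r(x,z)$ with $\|H_{x,z,r}\|_\LP\le M^\circ(\phi)+\varepsilon$. Moreover, $|\nabla\phi(\om,y)^\top z'|\le H_{x,z,r}(\om)$ for almost every $y\in\X\cap B(x,r)$ and every $z'\in B(z,r)$. Finitely many of the sets $B(x,r)\times B(z,r)$ cover $\overline\X\times\{\|z\|\le1\}$. By \eqref{eq:lipN}, $\Lip(\theta_N)^2$ is at most the maximum of the corresponding averages $P_NH_{x,z,r}^2$. The strong law gives $\Lambda(\phi)\le M^\circ(\phi)+\varepsilon$.

\textbf{Part (a).} Fix $x\in\overline\X$ and $\|z\|\le1$. Choose $y_n\to x$ and $t_n\downarrow0$ with $y_n,y_n+t_nz\in\X$. The corresponding difference quotients tend to $\phi^\circ(\cdot,x;z)$ almost surely, and their $\LP$ norms are at most $\Lip(\vphi)$. Fatou's lemma gives $M^\circ(\phi)\le\Lip(\vphi)$.

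\textbf{Part (b).} All the quantities depend only on the law of $\phi(\om,\cdot)$. We may thus take $\om=(a,c)$ and $\phi(\om,x)=\psi(a,x+c)$, where $(a,c)$ has a density $p$ with respect to $P_a\otimes\lambda$. Fix $\|z\|\le1$ and define the jointly measurable functions
\[
G(a,y)=\liminf_nn|\psi(a,y+z/n)-\psi(a,y)|,\qquad G^*(a,y)=\lim_{r\downarrow0}\esssup_{B(y,r)}G(a,\cdot).
\]
We have $G(a,y+c)=|\nabla\phi(\om,y)^\top z|$ for almost every $y\in\X$. By (B3), $\phi^\circ(\om,x;z)\le G^*(a,x+c)$ for $x\in\overline\X$, with equality for $x\in\X$.

For each $L$, the function
\[
x\mapsto\E[L\wedge G^*(a,x+c)^2]=\iint\bigl(L\wedge G^*(a,y)^2\bigr)\,p(a,y-x)\,dy\,dP_a(a)
\]
is continuous, because translations act continuously on $L^1(P_a\otimes\lambda)$. So $x\mapsto\E\,G^*(a,x+c)^2$ is lower semicontinuous, and its suprema over $\X$ and $\overline\X$ agree. This shows that $M^\circ(\phi)$ may be computed over $x\in\X$.

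Fix $x\in\X$, an integer $N$ and rationals $t_1,\dots,t_N$. Let $A_i=\{y:G(a_i,y)>t_i\}$. If $t_i<G^*(a_i,x+c_i)$, then $x+c_i\in A_i^e$. Consider the event
\[
\Bigl\{t_i<G^*(a_i,x+c_i)\text{ for all }i,\quad\lambda\Bigl(\X\cap\bigcap_{i\le N}(A_i-c_i)\Bigr)=0\Bigr\},
\]
which is measurable by Tonelli's theorem. For fixed $(a_i)$, its section in $(c_i)$ is Lebesgue null by Lemma~\ref{lem:shift} with $S=\X$. By absolute continuity, the event has probability zero.

Almost surely, then, for all $N$ and all rationals $t_i<\phi^\circ(\om_i,x;z)$, there is a set of $y\in\X$ of positive measure on which $|\nabla\phi(\om_i,y)^\top z|>t_i$ for all $i\le N$ simultaneously. By \eqref{eq:lipN},
\[
\Lip(\theta_N)^2\ge\frac1N\sum_{i\le N}\phi^\circ(\om_i,x;z)^2 .
\]
The strong law gives $\Lambda(\phi)\ge\|\phi^\circ(\cdot,x;z)\|_\LP$. It remains to take the supremum over $x$ and $z$. \qed

\subsection{Neural networks and Fourier features}

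\subsubsection{Proof of Theorem~\ref{thm:nn}}\label{pf:nn}

\textbf{Part (a).} If $\sigma$ is locally absolutely continuous, every neuron is absolutely continuous on segments, so (L) holds. For fixed $x$ the variable $w^\top x+b$ has a density. Hence $\phi^-(\om,x;z)=|w^\top z|\,|\sigma'(w^\top x+b)|$ almost surely, and Theorem~\ref{thm:kernel} gives the formula.

Now let $P$ have full support, suppose $\Lip(\vphi)<\infty$, and fix a segment. Appendix~\ref{pf:kernel} provides a modification with absolutely continuous paths. By Fubini's theorem, for $P$-almost every $(w,b)$, the function $t\mapsto\sigma(w^\top(x+tz)+b)$ agrees almost everywhere on $[0,\tau]$ with an absolutely continuous function. For each $L>0$, the set
\[
\{(w,b):w^\top x+b<-L,\ w^\top(x+\tau z)+b>L\}
\]
is open and nonempty, so it contains such a pair. Thus $\sigma$ has an absolutely continuous representative on $[-L,L]$. These representatives are continuous, so they agree on overlaps.

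\textbf{Part (b).} We have $F\le\Lip(\sigma)\|w\|\in\LP$, and $w\ne0$ almost surely. Let $\eta$ be an independent standard Gaussian vector in $\R^d$, and put
\[
a=w,\qquad c=\frac{b\,w}{\|w\|^2}+\Bigl(\eta-\frac{(w^\top\eta)\,w}{\|w\|^2}\Bigr),\qquad\psi(a,y)=\sigma(a^\top y).
\]
Then $\psi(a,x+c)=\sigma(w^\top x+b)$. Given $w$, the two terms of $c$ are independent and have densities on $\R w$ and $w^\perp$ respectively. So $c$ has a conditional density, and $\phi$ is randomly shifted. For $x\in\X$, the definitions give $\phi^\circ(\om,x;z)=|w^\top z|\,\sigma^\circ(w^\top x+b)$. Theorem~\ref{thm:clarke}(b) concludes.

\textbf{Part (c).} If $\sigma^\circ=|\sigma'|$ almost everywhere, then $W(\sigma^\circ)=W(\sigma')$ and (a) and (b) apply. Otherwise, put
\[
J(x)=\E[\sigma'(w^\top x+b)^2ww^\top],\qquad J^\circ=\E[\sigma^\circ(b)^2ww^\top].
\]
The event $\sigma^\circ(b)>|\sigma'(b)|$ has positive probability, and $w^\top z\ne0$ almost surely for each $z\ne0$. Hence $J^\circ-J(0)$ is positive definite. With $p$ the density of $P$,
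\[
\|J(x)-J(0)\|_{\rm op}\le\Lip(\sigma)^2\int\|w\|^2\int|p(w,s-w^\top x)-p(w,s)|\,ds\,dw .
\]
This tends to $0$ as $x\to0$, by continuity of translations in $L^1$ and dominated convergence. For $\X=B(0,r)$ with $r$ small, we obtain
\[
\Lip(\vphi)^2=\sup_{x\in\X}\lambda_{\max}(J(x))<\lambda_{\max}(J^\circ)\le W(\sigma^\circ)^2 .
\]
By (b), $\Lip(\theta_N)$ converges almost surely to a number different from $\Lip(\vphi)$. \qed

\subsubsection{Proofs of Propositions~\ref{prop:gauss} and~\ref{prop:rate}}\label{pf:props}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
For $x\ne0$, write $z=sx/\|x\|+z_\perp$ with $z_\perp\perp x$, and let $\zeta=w^\top x/\|x\|$. The variable $w^\top z_\perp$ is centered and independent of $(\zeta,b)$. Conditioning on $(\zeta,b)$ gives
\[
\E[(w^\top z)^2g(w^\top x+b)^2]=s^2R(\|x\|)+\|z_\perp\|^2T(\|x\|).
\]
The maximum over $\|z\|\le1$ is $\max\{R,T\}$ if $d\ge2$, and $R$ if $d=1$. At $x=0$ it is $R(0)=T(0)$.

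Let $f$ be the density of $\zeta$, and let $H(u)=\E g(u+b)^2$. Then $R(r)=\int H(u)u^2r^{-3}f(u/r)\,du$, and $u^2r^{-3}f(u/r)=\gamma^2\partial_r[f(u/r)]$. Tonelli's theorem gives $\int_0^rR=\gamma^2\int H(u)f(u/r)\,du=rT(r)$. If $0\in\overline\X$ and $x\in\X$, then $tx\in\X$ for $0<t\le1$. Hence $T(\|x\|)\le\sup_{y\in\X}R(\|y\|)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
We may take $g$ right-continuous. For a law $Q$ on $\R^{d+1}$ with finite second moments, let $L_Q$ be the Lipschitz constant of the associated feature map. Then $L_P=\Lip(\vphi)$ and $L_{P_N}=\Lip(\theta_N)$. For every $(w,b)$ and every segment, the identity $\phi^-(\om,x+tz;z)^2=(w^\top z)^2g(w^\top(x+tz)+b)$ holds for almost every $t$. By Theorem~\ref{thm:kernel}, \eqref{eq:segment} and Tonelli's theorem,
\[
L_Q^2=\sup_{(x,z,\tau)}\frac1\tau\int_0^\tau\E_Q\bigl[(w^\top z)^2g(w^\top(x+tz)+b)\bigr]\,dt .
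\]
Since $g(u)=g(-\infty)+\int\one_{u\ge s}\,dg(s)$, it follows that
\[
|L_{P_N}^2-L_P^2|\le v\Delta_N,\qquad\Delta_N=\sup_H\|(P_N-P)(ww^\top\one_H)\|_{\rm op}.
\]
Here $H$ ranges over $\R^{d+1}$ and the half-spaces $\{(w,b):w^\top x+b\ge s\}$. Each such indicator is a pointwise limit of indicators with rational $(x,s)$, so the family may be taken countable.

Let $\mathcal N$ be a $\frac14$-net of the unit sphere with at most $9^d$ points. The matrices are symmetric, so
\[
\Delta_N\le2\max_{z\in\mathcal N}Z_z,\qquad Z_z=\sup_H|(P_N-P)(Y\one_H)|,\qquad Y=(w^\top z)^2 .
\]
Half-spaces of $\R^{d+1}$ have VC dimension $d+2$, so $\{Y\one_H\}$ is a VC-subgraph class of index $O(d)$ with envelope $Y$. By (B6), $Z_z\to0$ almost surely, which is the first claim.

Under the subgaussian assumption, (B6) also gives $\E Z_z\le CK^2\sqrt{d/N}$. Following Yurinskii \cite{Yur}, write $N(Z_z-\E Z_z)=\sum_iD_i$ as a sum of martingale differences for the filtration $(\mathcal F_i)$ of the sample. Replacing $\om_i$ by $\om_i'$ changes $NZ_z$ by at most $Y(\om_i)+Y(\om_i')$. Hence $|D_i|\le Y(\om_i)+\E Y$, and $\E[e^{|D_i|/K^2}\mid\mathcal F_{i-1}]\le4$. Expanding the exponential gives
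\[
\E[e^{sD_i}\mid\mathcal F_{i-1}]\le1+4s^2K^4\qquad\text{for }0\le s\le K^{-2}.
\]
By Chernoff's bound, $Z_z\le\E Z_z+CK^2(\sqrt{u/N}+u/N)$ with probability at least $1-e^{-u}$. Take $u=t+d\log9$ and a union bound over $\mathcal N$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:rff}}\label{pf:rff}

\textbf{Step 1: geometry of $\X$.} The set $D=\X-\X$ is open, convex and symmetric. So $V$ is a subspace and $D+V=D$, and the projection of $D$ onto $V^\perp$ is $D\cap V^\perp$. This set is convex, symmetric and open in $V^\perp$. If it were unbounded it would contain a line through $0$, contrary to the definition of $V$. Thus $(I-\Pi)\X$ lies in a compact set $\mathcal K$.

Next, $\X$ contains a translate of every bounded subset of $V$. To see this, let $u_1,\dots,u_m$ be a basis of $V$. For every $L$ there are points $x_l$ with $x_l+[-L,L]u_l\subset\X$. By convexity, $\X$ contains $\frac1m\sum_l(x_l+[-L,L]u_l)$.

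By scaling, assume $\kappa(0)=1$. By (B3),
\[
\Lip(\theta_N)^2=\sup_{x\in\X}\lambda_{\max}\bigl(J_N^{\rm a}(x)+J_N^{\rm c}(x)\bigr),
\]
where $J^{\rm a}_N(x)=P_N[2\sin^2(w^\top x+b)\one_{\Pi w\in A}\,ww^\top]$, and $J^{\rm c}_N$ is defined in the same way with $\one_{\Pi w\notin A}$.

\textbf{Step 2: the atomic part averages out.} Let $\Sigma^{\rm a}=\E[\one_{\Pi w\in A}\,ww^\top]$. We claim that, almost surely,
\begin{equation}\label{eq:atomic}
\sup_{x\in\X}\|J_N^{\rm a}(x)-\Sigma^{\rm a}\|_{\rm op}\to0 .
\end{equation}
Fix $v\in A$. On $\{\Pi w=v\}$ we have $w^\top x=v^\top x+w^\top(I-\Pi)x$. The contribution of $v$ is therefore the empirical mean of one of the functions
\[
2\sin^2(s+w^\top x'+b)\one_{\Pi w=v}\,ww^\top,\qquad(s,x')\in[0,2\pi]\times\mathcal K .
\]
Since $b$ is uniform, they all have mean $\E[\one_{\Pi w=v}\,ww^\top]$, and (B5) gives uniform convergence. The atoms outside a finite set $A_0$ contribute at most $2P_N[\|w\|^2\one_{\Pi w\in A\setminus A_0}]$ in norm. The limit of this bound tends to $0$ as $A_0$ increases to the countable set $A$. This proves \eqref{eq:atomic}.

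\textbf{Step 3: the other phases can be aligned.} Let $I=\{i\le N:\Pi w_i\notin A\}$. For every countable set $S$ we have $P(\Pi w\in S\setminus A)=0$. Applying this successively to the rational span of $\Pi w_1,\dots,\Pi w_{i-1}$ shows that $(\Pi w_i)_{i\in I}$ is almost surely linearly independent over $\mathbb Q$. No nontrivial character of the torus $(\R/2\pi\mathbb Z)^I$ is then trivial on the subgroup $\{(w_i^\top u)_{i\in I}:u\in V\}$. This subgroup is therefore dense (Kronecker's theorem).

By compactness, for every $\varepsilon>0$ some finite subset of $V$ has an $\varepsilon$-dense image in the torus. By Step 1, a translate of this subset lies in $\X$, and its image is still $\varepsilon$-dense. So $\{(w_i^\top x+b_i)_{i\in I}:x\in\X\}$ is dense, and all these phases can be brought arbitrarily close to $\pi/2$ at once. Consequently, the matrix $\Sigma_N^{\rm c}=2P_N[\one_{\Pi w\notin A}\,ww^\top]$ lies in the closure of $\{J_N^{\rm c}(x):x\in\X\}$. It also dominates every $J_N^{\rm c}(x)$ in the positive semidefinite order. With \eqref{eq:atomic}, this gives
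\[
\Lip(\theta_N)^2=\lambda_{\max}(\Sigma^{\rm a}+\Sigma^{\rm c}_N)+o(1)\quad\text{almost surely.}
\]
The strong law for $\Sigma_N^{\rm c}$ completes the proof. \qed

\end{document}
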